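# From One Customer to Any Size: A Graph Convolutional Network Attains the Approximation Threshold of Capacitated Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. (2025) found that a graph convolutional network (GCN) trained on small assortment problems performs well on large ones. They proved a size generalization result for one customer type and no constraints. We consider the mixed multinomial logit model with any number of customer types, $M\ge1$ capacity constraints, and prices within a factor $\rho$ of each other. We characterize the best approximation ratio $\theta_M(\rho)$ achievable in polynomial time, and prove that exceeding it is NP-hard. When products are small relative to the capacities, an index policy attains this ratio, up to any fixed error, in nearly linear time. The indices come from a recurrent GCN of constant width whose read-out is trained only on constant-size samples with a single customer. With an unrestricted number of such constraints, the threshold has an explicit formula for $\rho\le1.68$, lies between $0.5$ and $0.523$ at $\rho=2$, and is asymptotic to $0.922\ldots/\ln\rho$. With a fixed number of constraints, it is asymptotic to $1/\ln\rho$.

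## 1 Introduction

An online platform must repeatedly choose which products to display, under limits on space and other resources. Under the mixed multinomial logit (MMNL) model, this problem is NP-hard with two customer types (Rusmevichientong et al. 2014). The approximation schemes of Désir et al. (2022) take time exponential in the number of types.

Li et al. (2025) propose to learn the decision instead. They train a GCN on instances with 20 products, rank products by its output, and obtain good assortments with 2,000 products. Their explanation of this transfer covers the unconstrained problem with one customer type, where ranking by price is already optimal. They conjecture that small and large instances also share a learnable structure in more general problems.

No efficient policy can be near-optimal on all instances, so the natural worst-case benchmark for a learned policy is the best efficient algorithm. This leads to three questions.

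1. *What is the best guarantee that a polynomial-time policy can offer for the capacitated MMNL problem?*
2. *Can a GCN reach this guarantee when its width and weights do not depend on the instance size?*
3. *Can such a GCN be obtained by training on small samples?*

For the first question, we express the answer as the value $\theta_M(\rho)$ of a game between a seller and a single customer. The seller chooses how intensively to offer each price level, and the customer buys the cheapest acceptable product. We turn strategies of the seller into algorithms, and strategies of the customer into NP-hardness reductions. The two bounds meet for every $M\ge1$ and every $\rho$, including the case of a single cardinality constraint.

For the second question, we construct a message-passing block of constant width. Repeated $O(\log(2N)\log(2M))$ times on an instance with $N$ products, it solves a concave relaxation of the problem. A read-out converts the solution into product indices, to which the index policy of Li et al. (2025) is applied.

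For the third question, we give a finite set of one-customer samples with two properties. The worst ratio of *any* read-out on these samples is, up to a small error, a guarantee on instances of all sizes. Moreover, the best read-out, which is found by linear programming, reaches $\theta_M(\rho)$. In this sense, small samples contain everything that an efficient policy can use in the worst case.

Section 2 presents the model and defines the threshold. Section 3 describes the policy, and Section 4 states the main theorems. Section 5 evaluates the threshold, Section 6 treats ranking-based choice, and Section 7 concludes. The longer proofs are in the appendices.

### 1.1 Literature Review

**Assortment optimization.** Without constraints, revenue-ordered assortments earn at least $1/(1+\ln\rho)$ of the optimum (Berbeglia and Joret 2020). Aouad et al. (2018) show that a ratio of order $1/\log^{1-\epsilon}\rho$ is NP-hard to obtain for ranking-based models. Their bound does not determine the threshold for any fixed $\rho$.

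With capacity constraints, the best general guarantee known to us in terms of $\rho$ is $(1-1/e)/(1+\ln\rho)$. It follows by choosing a price cutoff and maximizing the purchase probability, which is submodular (Kulik et al. 2013). This guarantee is tight at $\rho=1$ (Feige 1998). We improve it for every $\rho>1$. Our relaxation lets each customer be served separately, an idea related to the customization benchmark of El Housni and Topaloglu (2023).

**GCN for optimization.** Nerem et al. (2025) and Wittig et al. (2026) give conditions under which a network trained on small graphs executes a given algorithm on graphs of all sizes. Levin et al. (2025) and Le and Weber (2026) study transfer across sizes through limit objects, and Qian et al. (2026) obtain guarantees for facility location.

The work closest in spirit is Yau et al. (2024). They show that graph networks can express the semidefinite algorithms for constraint satisfaction that are optimal under the Unique Games Conjecture (Raghavendra 2008). Our network has constant width, handles hard constraints, and comes with a guarantee for training on small samples. Its optimality rests on NP-hardness.

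**Techniques.** The idea of finding an optimal rounding scheme on instances of constant size is due to Raghavendra and Steurer (2009). Our message-passing rule belongs to the family of multiplicative methods for packing problems (Awerbuch and Khandekar 2009). Our reduction builds on the coverage reduction of Feige (1998), and uses a sampling property similar to fortification (Moshkovitz 2014). The enumeration in Corollary 1 is standard for knapsack constraints (Kulik et al. 2013).

## 2 Model

There are $N$ products with prices $r_j\in[1,\rho]$, and $K$ customer types with proportions $\alpha_k$ and attractions $v_{kj}\ge0$. When the assortment $S$ is offered, product $j\in S$ is bought with probability

$$\phi_j(S)=\sum_{k=1}^K\frac{\alpha_kv_{kj}}{1+\sum_{j'\in S}v_{kj'}}.$$

The seller solves

$$\mathrm{OPT}=\max\Big\{\mathcal R(S):=\sum_{j\in S}r_j\phi_j(S)\ :\ \sum_{j\in S}A_{ij}\le1\ \text{ for all } i\in[M]\Big\},\tag{1}$$

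where $A\in[0,1]^{M\times N}$. We call $1/\max_{i,j}A_{ij}$ the *capacity* of the instance. For a cardinality constraint, it is the number of products allowed. We assume $\mathrm{OPT}>0$. The model is *regular*: $\phi_j(S)$ does not increase when other products are added to $S$.

**Acceptable products.** A type-$k$ customer has utility $\ln v_{kj}+\xi_j$ for product $j$ and $\xi_0$ for not buying, where the $\xi$'s are independent standard Gumbel variables. Let $B$ be the random set of products she prefers to not buying. She buys a product of $S\cap B$ whenever this set is nonempty. The variable $\tau=e^{-\xi_0}$ is standard exponential. Given $k$ and $\tau$, products belong to $B$ independently, with probabilities $1-e^{-v_{kj}\tau}$.

**The one-customer game.** A *ladder* is a list of prices $1\le p_1<\dots<p_L\le\rho$, and we set $p_0=0$. A *profile* is a vector $m\in\mathbb R_+^L$, where $m_l$ is the amount of acceptable product at price $p_l$. Write $|m|=\sum_lm_l$, and define

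$$T(m)=\sum_{l}(p_l-p_{l-1})\min\Big\{1,\sum_{l'\ge l}m_{l'}\Big\},\qquad G(m)=\sum_lp_l\,(1-e^{-m_l})\prod_{l'<l}e^{-m_{l'}}.$$

Let $m^\circ$ be the highest-priced unit of mass in $m$, or all of $m$ if $|m|\le1$. Then $T(m)=\sum_lp_lm^\circ_l$. To interpret $G$, let each level $l$ be *hit* independently with probability $1-e^{-m_l}$. Then $G(m)$ is the expected price of the lowest level that is hit, counted as zero if there is none.

A *budget matrix* is a matrix $\beta\in\mathbb R_+^{M\times L}$ with row sums at most one. For any nonnegative matrix $\beta$, let $\Lambda(\beta)=\{\lambda\in\mathbb R_+^L:\beta\lambda\le\mathbf 1\}$. We write $\circ$ for the entrywise product.

**Definition 1 (threshold).**

$$\theta_M(\rho)=\inf_{p,\ \beta,\ \pi}\ \ \sup_{\lambda\in\Lambda(\beta)}\ \frac{\mathbb E_{m\sim\pi}\,G(\lambda\circ m)}{\mathbb E_{m\sim\pi}\,T(m)},$$

where $p$ is a ladder, $\beta$ is a budget matrix with $M$ rows, and $\pi$ is a finitely supported distribution on nonzero profiles.

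The threshold is at most one, and it is nonincreasing in $M$. We let $\theta_\infty(\rho)=\inf_M\theta_M(\rho)$.

**Lemma 1.** *Let $m$ and $m'$ be profiles.*

*(a) If $tm\le m'\le m$ for some $t\in[0,1]$, then $G(m')\ge tG(m)$.*

*(b) $|G(m)-G(m')|\le\rho\sum_l|e^{-m_l}-e^{-m'_l}|$.*

*(c) Let $\lambda$ be random. If $\mathbb E\,G(\lambda\circ m)\ge sT(m)$ holds whenever $|m|\ge1$, then it holds for all $m$.*

*Proof.* Part (a) holds term by term, since $1-e^{-tz}\ge t(1-e^{-z})$. Part (b) follows by coupling the hits at each level. For (c), let $0<|m|<1$. Then $T(m)=|m|\,T(m/|m|)$, and $G(\lambda\circ m)\ge|m|\,G(\lambda\circ m/|m|)$ by (a). ∎

## 3 GCN-Based Policies

Fix an accuracy $\delta\in(0,1/50]$. We use the ladder $p_l=(1+\delta)^{l-1}$ with $L=1+\lfloor\log_{1+\delta}\rho\rfloor$. The *level* $l(j)$ of product $j$ is the largest $l$ with $p_l\le r_j$.

### 3.1 High-Level Idea

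A fractional assortment $x\in\mathbb R_+^N$ gives each customer a profile and gives the seller a matrix of resource use:

$$m_l(B,x)=\sum_{j\in B,\ l(j)=l}x_j,\qquad \beta_{il}(x)=\sum_{j:\ l(j)=l}A_{ij}x_j.$$

Add a redundant constraint $i=0$ with $A_{0j}=1/N$, and define

$$F(x)=\mathbb E\,T(m(B,x)),\qquad X=\{x\ge0:\ (Ax)_i\le1\text{ for } i=0,\dots,M\}.$$

The function $F$ is concave. If $x$ is the indicator of $S$, then $T(m(B,x))$ is the highest rounded price in $S\cap B$. Hence

$$\max_XF\ge\mathrm{OPT}/(1+\delta).\tag{2}$$

The message-passing layers maximize $F$. This accounts for demand and constraints, but ignores that cheap products take sales from expensive ones. The read-out corrects for this by multiplying $x_j$ by a learned factor $\lambda_{l(j)}$. Our revenue bound depends on a customer only through her profile, whose dimension does not grow with the instance. This is why the factors can be learned from small samples.

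### 3.2 The Proposed GCN Framework

We use the graph of Li et al. (2025). Customer nodes carry $\alpha_k$, and product nodes carry the price, encoded by its level. Each product is joined to each customer by an edge with feature $v_{kj}$, and to each constraint by an edge with feature $A_{ij}$. Nodes sum their incoming messages. As in Gasse et al. (2019), a message may depend on the edge feature and on the states of both endpoints.

We first replace $F$ by a function that can be computed with a fixed number of sums.

**Lemma 2.** *There are a concave nondecreasing function $h(z)=\sum_{s=1}^\nu c_s(1-e^{-sz})$ and a finitely valued rounding $\hat\tau\le\tau$, both depending only on $\delta$, with the following properties. First, $(1-\delta/2)\min\{1,z\}\le h(z)\le\min\{1,z\}$. Second, if $\hat B$ is generated like $B$ with $\hat\tau$ in place of $\tau$, then*

$$\hat F(x):=\sum_l(p_l-p_{l-1})\,\mathbb E\,h\Big(\sum_{j\in\hat B,\ l(j)\ge l}x_j\Big)$$

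*satisfies $(1-\delta)F\le\hat F\le F$ on $\mathbb R_+^N$.*

Next, define

$$q=1+\frac1\delta\ln\frac{2(M+1)}\delta,\qquad Q(x)=\sum_{i=0}^M(Ax)_i^q,\qquad \Psi(x)=\frac2q\ln(1+Q(x)).$$

Let $H=1+2q+\sup_{z>0}z^2|h''(z)|/h(z)$, which is finite. Let $\sigma$ be the continuous piecewise linear function with breakpoints $1-\delta$, $1$ and $1+\delta$ that equals $-\delta$ on $[0,1-\delta]$, $0$ at $1$, and $1$ on $[1+\delta,\infty)$.

> **Algorithm 1: Message-passing layers**
>
> 1. Set $\gamma=\delta^2/H$, $J=1+\ln(2N)$, $R=\lceil2J/(\gamma\delta^2)\rceil$, and $x_j^0=1/N$.
> 2. For $t=0,\dots,R-1$, compute the gain $g_j=\partial_j\ln\hat F(x^t)$ and the cost $d_j=\partial_j\Psi(x^t)>0$. Set $x_j^{t+1}=x_j^t\exp(\gamma\,\sigma(g_j/d_j))$.
> 3. Return the average $\bar x$ of the vectors $\hat x^t=x^t/(1+Q(x^t))^{1/q}$ over $t=0,\dots,R-1$.

Each round takes two layers. In the first, constraint $i$ computes $(Ax)_i$. Customer $k$ computes $\sum_jx_j$ and, for each $l$, each $s\le\nu$ and each value of $\hat\tau$, the sum

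$$\sum_{j:\ l(j)\ge l}\ln\big[1-(1-e^{-v_{kj}\hat\tau})(1-e^{-sx_j})\big].$$

By conditional independence, this sum equals $\ln\mathbb E[\exp(-s\sum_{j\in\hat B,\,l(j)\ge l}x_j)\mid k,\hat\tau]$. These sums therefore determine type $k$'s term of $\hat F$. Together with $v_{kj}$, $x_j$ and $l(j)$, they also determine its derivative in $x_j$.

In the second layer, product $j$ adds these terms over the customers, and adds $(Ax)_i^q$ and $A_{ij}(Ax)_i^{q-1}$ over the constraints. It obtains $\sum_{j'}x_{j'}$ from the customers, using $\sum_k\alpha_k=1$. It then updates $x_j$ and its running average.

The numbers $N$ and $M$ are counted by two initial layers. Thus the same block, with width depending only on $\delta$ and $\rho$, serves all rounds and all instances. The number of rounds is $O_\delta(\log(2N)\log(2M))$.

### 3.3 Training Procedure

A training sample is a pair $(\beta,m)$. It describes one customer, $L$ divisible products and at most $L$ constraints. Given an integer $n$, we use the following finite sets.

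- $\mathcal B$ consists of the matrices with $\min\{M,L\}$ rows and $L$ columns whose entries are positive multiples of $\delta/L$ and whose row sums are at most $1+\delta$.
- $\mathcal M_n$ consists of the profiles in $\{0,1/n,2/n,\dots,n^2\}^L$ with $|m|\ge1$.

A *head* is a vector $\lambda\in\mathbb R_+^L$ whose entries are multiples of $1/n$. A *read-out* assigns to each $\beta\in\mathcal B$ a distribution $\omega_\beta$ on the finitely many heads in $\Lambda(\beta)$. Its *training score* is

$$s(\omega)=\min_{\beta\in\mathcal B,\ m\in\mathcal M_n}\frac{\mathbb E_{\lambda\sim\omega_\beta}G(\lambda\circ m)}{T(m)}.$$

Maximizing the score is a finite linear program, and it needs no solved assortment problems as labels.

### 3.4 Inference Policy

The index policy of Li et al. (2025) sorts the products by an index and returns the best feasible set of top-ranked products. We apply it to randomly perturbed indices.

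> **Algorithm 2: Perturbed GCN-based index (PGI) policy**
>
> 1. Compute $\bar x$ by Algorithm 1, and draw independent standard exponential variables $\zeta_j$.
> 2. For each head $\lambda$ used by the read-out, run the index policy with indices $\lambda_{l(j)}\bar x_j/\zeta_j$.
> 3. Return the best assortment found.

For fixed $\delta$, $\rho$ and $n$, the policy uses $O(N(K+M)\log(2N)\log(2M))$ operations on real numbers. Its output is always feasible.

## 4 Theoretical Foundation

### 4.1 Expressiveness

**Theorem 1.** *On every instance, Algorithm 1 returns $\bar x\in X$ with $F(\bar x)\ge(1-19\delta)\,\mathrm{OPT}$.*

The theorem places no bound on $K$ or on the attractions. It also does not require the nodes of the graph to be distinguishable.

### 4.2 Size Generalization

**Theorem 2 (from small to large).** *Let $n\ge2\rho L^2/\delta^2$.*

*(a) For every read-out $\omega$, the PGI policy has expected revenue at least $(s(\omega)-22\delta)\,\mathrm{OPT}$ on every instance with $M$ constraints and capacity at least $12\delta^{-2}\ln(M/\delta)$.*

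*(b) If $n$ is large enough in terms of $\delta$ and $\rho$ alone, the best training score is at least $\theta_M(\rho)-2\delta$.*

Part (a) does not depend on how the read-out was obtained, so the training score is a certificate for all $N$ and $K$. The training set is the same for all $M\ge L$, so one read-out serves all those values of $M$.

### 4.3 Optimality

**Theorem 3.** *Fix $M\ge1$, $\rho\ge1$ and $\epsilon>0$. It is NP-hard to approximate problem (1) within $\theta_M(\rho)+\epsilon$. This holds even if the first constraint is a cardinality constraint and the capacity exceeds any prescribed constant.*

Together, Theorems 2 and 3 determine the approximability of the problem.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For prices in $[1,\rho]$, the supremum of the ratios achievable in randomized polynomial time is:*

*(a) $\theta_M(\rho)$ for any fixed number $M\ge1$ of constraints with arbitrary capacity, and $\theta_1(\rho)$ for a single cardinality constraint;*

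*(b) $\theta_\infty(\rho)$ when $M$ is unrestricted and the capacity is at least a sufficiently large multiple of $\ln(2M)$, the multiple depending on the desired accuracy.*

Some condition on the capacity is needed in (b), because otherwise problem (1) contains maximum independent set.

## 5 Values of the Threshold

Let $c=1-1/e$ and $\kappa=c(1-\ln c)=0.922\ldots$, and define

$$a(\rho)=\min_{0\le z\le1}\frac{c+(\rho-1)(e^{z-1}-e^{-1})}{1+(\rho-1)z}.$$

**Theorem 4.** *Let $\rho>1$.*

*(a) If $\rho\le1.68$, then $\theta_\infty(\rho)=a(\rho)$. In addition, $1/2\le\theta_\infty(2)<0.523$.*

*(b) $\dfrac{\kappa}{1-\ln c+\ln\rho}\le\theta_\infty(\rho)\le\dfrac{\kappa}{1+\ln\rho}$.*

*(c) For fixed $M\ge1$, $\theta_M(\rho)\ln\rho\to1$ as $\rho\to\infty$. For $\rho>1/c$, $\theta_M(\rho)\le1/(1.123+\ln\rho)$.*

**Table 1.** The threshold with unrestricted $M$, compared with a price cutoff followed by submodular maximization.

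| $\rho$ | Cutoff guarantee $c/(1+\ln\rho)$ | Threshold $\theta_\infty(\rho)$ |
|---|---|---|
| $1.5$ | $0.450$ | $0.601$ |
| $2$ | $0.373$ | between $0.5$ and $0.523$ |
| $\to\infty$ | $\sim0.632/\ln\rho$ | $\sim0.922/\ln\rho$ |

The cutoff guarantee multiplies two losses, one from failing to cover customers and one from selling them cheap products. Theorem 4 shows that these losses cannot both be at their worst. A customer who is easily diverted to a cheap product is also easy to cover.

For a wide price range, a fixed number of constraints therefore costs nothing to first order, relative to the unconstrained guarantee $1/(1+\ln\rho)$. An unrestricted number costs the factor $\kappa$.

## 6 Other Choice Models

In the ranking-based model, each customer type has an ordered list of acceptable products and buys the first one offered. Theorems 1–3 and Corollary 1 hold for this model with the same thresholds. In Section 3.2, one replaces $1-e^{-v_{kj}\hat\tau}$ by the indicator that $j$ is on type $k$'s list. The rest of the analysis of the policy uses only regularity and the fact that a customer buys from $S\cap B$ whenever it is nonempty. The hard instances in Appendix C are ranking-based until the last step.

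## 7 Concluding Remarks

For capacitated MMNL problems with a given price range, a GCN whose read-out is trained on one-customer samples matches the best worst-case guarantee of any efficient algorithm.

The result has several limits. Our network is recurrent and deeper than the two-layer network of Li et al. (2025), and only its read-out is trained. The width and the training set do not grow with the instance, but we have not tried to make them small in $\delta$. Precedence constraints are not covered. Finally, the threshold is a worst-case quantity, so it does not account for the higher ratios observed on random instances.

## References

Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6):1661–1669.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3):501–555.

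Awerbuch B, Khandekar R (2009) Stateless distributed gradient descent for positive linear programs. *SIAM Journal on Computing* 38(6).

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4):681–720.

Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Operations Research* 70(2):893–904.

El Housni O, Topaloglu H (2023) Joint assortment optimization and customization under a mixture of multinomial logit models. *Operations Research* 71(4).

Feige U (1998) A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4):634–652.

Gasse M, Chételat D, Ferroni N, Charlin L, Lodi A (2019) Exact combinatorial optimization with graph convolutional neural networks. *NeurIPS*.

Kulik A, Shachnai H, Tamir T (2013) Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research* 38(4).

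Le T, Weber M (2026) On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069.

Levin E, Ma Y, Díaz M, Villar S (2025) On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599.

Li G, Gao P, Jasin S, Wang Z (2025) From small to large: A graph convolutional network approach for solving assortment optimization problems. arXiv:2507.10834.

Moshkovitz D (2014) Parallel repetition from fortification. *FOCS*.

Nerem RR, Chen S, Dasgupta S, Wang Y (2025) Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv preprint.

Qian C, Morris C, Jegelka S, Sohler C (2026) Learning to approximate uniform facility location via graph neural networks. arXiv:2602.13155.

Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? *STOC*.

Raghavendra P, Steurer D (2009) How to round any CSP. *FOCS*.

Raz R (1998) A parallel repetition theorem. *SIAM Journal on Computing* 27(3):763–803.

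Rusmevichientong P, Shmoys D, Tong C, Topaloglu H (2014) Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* 23(11):2023–2039.

Wittig S, Vasileiou A, Nerem RR, Stoll T, Geerts F, Wang Y, Morris C (2026) Which algorithms can graph neural networks learn? arXiv:2602.13106.

Yau M, Karalias N, Lu E, Xu J, Jegelka S (2024) Are graph neural networks optimal approximation algorithms? *NeurIPS*. arXiv:2310.00526.

# Appendix

## A Proofs of Lemma 2 and Theorem 1

We use the following *deletion property* twice. Let $h$ be concave with $h(0)=0$ and $h\ge0$, and let $z$ be a sum of nonnegative terms. Let $z'$ keep each term with probability at least $t$, with any dependence. Since $h(z')\ge(z'/z)h(z)$, we have $\mathbb E\,h(z')\ge t\,h(z)$.

### A.1 Proof of Lemma 2

Let $Y$ be the $\lceil\nu/e\rceil$-th largest of $\nu$ independent standard exponential variables. Its mean is $\sum_{i=\lceil\nu/e\rceil}^\nu1/i$ and its variance is $\sum_{i=\lceil\nu/e\rceil}^\nu1/i^2$. Hence $\mathbb E|Y-1|\to0$ as $\nu\to\infty$. Set

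$$h(z)=\frac{\mathbb E\min\{z,Y\}}{\max\{1,\mathbb EY\}}.$$

This function is concave and nondecreasing. It has the required form, because $\mathbb P(Y>z)$ is a polynomial in $e^{-z}$ of degree at most $\nu$ with no constant term. Jensen's inequality gives $h(z)\le\min\{1,z\}$. The lower bound holds for large $\nu$, since $\min\{z,Y\}\ge\min\{1,z\}\min\{1,Y\}$.

Let $\hat\tau=\min\{\nu,\lfloor\nu\tau\rfloor/\nu\}$. Fix $k$, $l$ and $x$, and let $u(t)$ be the expectation of $h(\sum_{j\in B,\,l(j)\ge l}x_j)$ given $k$ and $\tau=t$. The function $u$ is nondecreasing, which gives $\hat F\le F$.

For $t'\le t$ we have $1-e^{-vt'}\ge(t'/t)(1-e^{-vt})$. The deletion property then gives $u(t')\ge(t'/t)u(t)$. In particular, $\min\{1,t\}u(1)\le u(t)\le\max\{1,t\}u(1)$. Therefore

$$\mathbb E\,u(\tau)\ge(1-1/e)\,u(1),\qquad \mathbb E\,u(\tau)-\mathbb E\,u(\hat\tau)\le u(1)\,\mathbb E\big[\max\{1,\tau\}(1-\hat\tau/\tau)\big].$$

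The last expectation does not depend on the instance, and it tends to zero by dominated convergence. So $\mathbb E\,u(\hat\tau)\ge(1-\delta/2)\,\mathbb E\,u(\tau)$ for large $\nu$, and $\hat F\ge(1-\delta)F$. ∎

### A.2 Proof of Theorem 1

Each $\hat x^t$ lies in $X$, so $\bar x\in X$. Let $x^*$ maximize $\hat F$ over $X$, with value $\hat F^*$. Define the potential $\Phi=\ln\hat F-\Psi$.

**Step 1: Progress in one round.** Consider a path $x_j(\xi)=x_je^{\xi\sigma_j}$ with all $|\sigma_j|\le1$. Any nonnegative linear form $z$ of $x$ satisfies $|z'|\le z$ and $0\le z''\le z$ along this path. Hence

$$|(h(z))'|\le h(z),\qquad (h(z))''\ge-z^2|h''(z)|,\qquad (z^q)''\le q^2z^q.$$

The first two bounds give $(\ln\hat F)''\ge-1-\sup_z z^2|h''(z)|/h(z)$, and the third gives $\Psi''\le2q$. Thus $\Phi''\ge-H$.

In round $t$, let

$$\Delta_t=\sum_{j:\ g_j\le(1-\delta)d_j}x_j^t(d_j-g_j)\ge0.$$

Since $\sigma_j=\sigma(g_j/d_j)$ has the sign of $g_j-d_j$,

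$$\Phi(x^{t+1})-\Phi(x^t)\ge\gamma\sum_jx_j^t\sigma_j(g_j-d_j)-\frac{H\gamma^2}2\ge\gamma\delta\Delta_t-\frac{\gamma\delta^2}2.$$

**Step 2: Two bounds over all rounds.** Since $h\le1$ and $h(1)\ge1/2$, every $x$ satisfies $\hat F(x)\le2\hat F(\mathbf 1)\le2N\hat F(x^0)$. Also $\Psi(x^0)\le(2/q)\ln(M+2)\le1$. Summing Step 1 gives

$$\Psi(x^R)+\gamma\delta\sum_t\Delta_t\le J+R\gamma\delta^2/2\le R\gamma\delta^2.$$

In particular, the average of $\Delta_t$ is at most $\delta$.

Call $j$ *rising* in a round if $g_j\ge(1+\delta)d_j$, and let $R_j$ count these rounds. Constraint $0$ gives $\Psi(x)\ge2\ln(x_j/N)$, so

$$\gamma(R_j-\delta R)\le\ln\frac{x_j^R}{x_j^0}\le\frac{R\gamma\delta^2}2+2\ln N\le R\gamma\delta.$$

Hence $R_j\le2\delta R$. Let $x^{*t}$ be $x^*$ with the rising coordinates of round $t$ set to zero. By the deletion property,

$$\frac1R\sum_t\hat F(x^{*t})\ge(1-2\delta)\hat F^*.\tag{3}$$

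**Step 3: Comparison within a round.** We claim that

$$\hat F(x^{*t})\le\hat F(\hat x^t)+(8\Delta_t+7\delta)\hat F^*.\tag{4}$$

This is immediate if $\Delta_t>1/8$, so assume $\Delta_t\le1/8$. Write $x=x^t$ and $Q=Q(x)$. Let $\bar g=\sum_jg_jx_j$, which is at most one by concavity, and let $\bar d=\sum_jd_jx_j=2Q/(1+Q)$. By the definition of $\Delta_t$,

$$\bar d-\bar g\le\delta\bar d+\Delta_t.$$

It follows that $\bar d\le5/4$ and $Q\le2$.

Now use $x^*\in X$, and separate the constraints according to whether $(Ax)_i\ge1-\delta$. This gives

$$\sum_jd_jx_j^*\le\frac{2\sum_i(Ax)_i^{q-1}}{1+Q}\le\frac{\bar d}{1-\delta}+2(M+1)(1-\delta)^{q-1}\le\frac{\bar d}{1-\delta}+\delta.$$

The vector $x^{*t}$ vanishes on rising coordinates, so concavity yields

$$\frac{\hat F(x^{*t})}{\hat F(x)}\le1-\bar g+(1+\delta)\Big(\frac{\bar d}{1-\delta}+\delta\Big)\le1+\Delta_t+6\delta.$$

Finally, $\hat F(x)\le3^{1/q}\hat F(\hat x^t)\le(1+\delta/2)\hat F(\hat x^t)$ and $\hat F(\hat x^t)\le\hat F^*$. These bounds prove (4).

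**Conclusion.** Average (4) over $t$, and apply (3) and concavity. We get $\hat F(\bar x)\ge(1-17\delta)\hat F^*$. Lemma 2 and (2) then give $F(\bar x)\ge(1-19\delta)\mathrm{OPT}$. ∎

## B Proof of Theorem 2

### B.1 Part (a)

**Step 1: From training profiles to all profiles.** Write $s=s(\omega)$. The profile $(1,0,\dots,0)$ shows that $s\le1$. We claim that, for every $\beta\in\mathcal B$ and every profile $m$,

$$\mathbb E_{\lambda\sim\omega_\beta}G(\lambda\circ m)\ge(s-\delta)\,T(m).\tag{5}$$

By Lemma 1(c), we may assume $|m|\ge1$, so that $T(m)\ge1$. Let $m'_l=\min\{n^2,\lceil nm_l\rceil/n\}$. Then $m'\in\mathcal M_n$ and $T(m')\ge T(m)$. Each entry of a head in $\Lambda(\beta)$ is zero or lies in $[1/n,L/\delta]$. Lemma 1(b) therefore gives

$$|G(\lambda\circ m)-G(\lambda\circ m')|\le\rho L\Big(\frac L{\delta n}+e^{-n}\Big)\le\delta,$$

which proves (5).

**Step 2: Revenue of one head.** Let $\lambda\in\Lambda(\beta(\bar x))$, and let $S$ be the set of products with index at least $1/(1-\delta)$. The index policy earns at least $\mathcal R(S)\,\mathbf 1\{S\text{ feasible}\}$.

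Products belong to $S$ independently, with probabilities $1-\exp(-(1-\delta)\lambda_{l(j)}\bar x_j)$. A customer pays at least the lowest price in $S\cap B$ whenever this set is nonempty. By Lemma 1(a),

$$\mathbb E\,\mathcal R(S)\ge\mathbb E\,G\big((1-\delta)\lambda\circ m(B,\bar x)\big)\ge(1-\delta)\,\mathbb E\,G\big(\lambda\circ m(B,\bar x)\big).$$

Let $C$ be the capacity, and condition on $j\in S$. Product $j$ uses at most $1/C\le\delta/2$ of each constraint. The other products use at most $1-\delta$ in expectation. By the Chernoff bound, $S$ is infeasible with conditional probability at most $Me^{-\delta^2C/12}\le\delta$.

Both $\phi_j(S)$ and $\mathbf 1\{S\text{ feasible}\}$ are nonincreasing in $S\setminus\{j\}$. By Harris's inequality, two nonincreasing functions of independent variables have nonnegative covariance. Applying this for each $j$ and summing gives

$$\mathbb E\big[\mathcal R(S)\,\mathbf 1\{S\text{ feasible}\}\big]\ge(1-\delta)^2\,\mathbb E\,G\big(\lambda\circ m(B,\bar x)\big).\tag{6}$$

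**Step 3: Choice of the training budget.** If $M\le L$, raise each entry of $\beta(\bar x)$ to the next larger multiple of $\delta/L$. If $M>L$, do the same to the $L\times L$ identity matrix, and note that $[0,1]^L\subseteq\Lambda(\beta(\bar x))$. In both cases we obtain $\hat\beta\in\mathcal B$ with $\Lambda(\hat\beta)\subseteq\Lambda(\beta(\bar x))$.

The best head does at least as well as a random head from $\omega_{\hat\beta}$. We may assume $s\ge\delta$. By (5), (6) and Theorem 1, the expected revenue is at least

$$(1-\delta)^2(s-\delta)F(\bar x)\ge(s-22\delta)\,\mathrm{OPT}.\qquad∎$$

### B.2 Part (b)

Since $\theta_M$ is nonincreasing in $M$, we may assume $M\le L$. Only finitely many matrices $\beta$ then arise, so it suffices to treat one of them. Let $\theta'=\theta_M(\rho)/(1+\delta)$.

The matrix $\beta/(1+\delta)$ is a budget matrix, and $\Lambda(\beta)$ is compact. By Definition 1 and Lemma 1(a), every finitely supported $\pi$ admits $\lambda\in\Lambda(\beta)$ with $\mathbb E_\pi[G(\lambda\circ m)-\theta'T(m)]\ge0$.

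By the minimax theorem, for any finite set of profiles there is a probability measure $\mu$ on $\Lambda(\beta)$ such that

$$\mathbb E_{\lambda\sim\mu}G(\lambda\circ m)\ge\theta'T(m)\tag{7}$$

on that set. Each condition (7) defines a closed subset of the weakly compact set of probability measures on $\Lambda(\beta)$. Hence a single $\mu$ satisfies (7) for all $m$.

Draw $\lambda\sim\mu$ and round it down to a head $\lambda'\in\Lambda(\beta)$. Let $\epsilon_n$ be the probability that some entry of $\lambda$ lies in $(0,n^{-1/2})$. These events decrease to the empty set, so $\epsilon_n\to0$. Outside this event, $(1-n^{-1/2})\lambda\le\lambda'\le\lambda$. For $m\in\mathcal M_n$, Lemma 1(a) and $G\le\rho\le\rho T(m)$ give

$$\mathbb E\,G(\lambda'\circ m)\ge(1-n^{-1/2})(\theta'-\rho\epsilon_n)\,T(m).$$

For large $n$, the coefficient is at least $\theta_M(\rho)-2\delta$. ∎

## C Proof of Theorem 3

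### C.1 Label Cover

A Label Cover instance is a biregular bipartite multigraph on $\mathcal U\cup\mathcal W$, with a map $f_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=(u,w)$ if $f_e$ maps the label of $u$ to the label of $w$.

We use the following consequence of Arora et al. (1998) and Raz (1998), with regularity as in Feige (1998). For every $\eta>0$ there are finite alphabets for which it is NP-hard to distinguish two cases. In a *yes* instance, some labeling satisfies every edge. In a *no* instance, no labeling satisfies more than a fraction $\eta$ of the edges.

**Lemma 3.** *The same hardness holds for instances with the following property. For a uniformly random edge $(u,w)$ and every $\psi:\mathcal U\to\mathbb R$, we have $\operatorname{Var}(\mathbb E[\psi(u)\mid w])\le\eta\operatorname{Var}\psi(u)$.*

*Proof.* Let $t=\lceil1/\eta\rceil$. Replace $\mathcal U$ by $\mathcal U^t$ and $\Sigma$ by $\Sigma^t$. For each tuple, each position $i$ and each old edge $e=(u_i,w)$, join the tuple to $w$. The map of this edge applies $f_e$ to the $i$-th coordinate of the label.

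The new graph is biregular, and yes instances remain yes instances. Fixing $i$ and the other coordinates turns a new labeling into an old one, so no instances remain no instances.

Let $\psi$ have mean zero, and let $\psi_i$ be its conditional expectation given coordinate $i$. These are orthogonal projections onto mutually orthogonal subspaces, so $\sum_i\mathbb E\psi_i^2\le\mathbb E\psi^2$. Moreover, $\mathbb E[\psi\mid w]$ is the average of $\psi_i(u)$ over positions $i$ and old edges $(u,w)$. By Jensen's inequality, its second moment is at most $t^{-1}\sum_i\mathbb E\psi_i^2$. ∎

### C.2 The Reduction

**Step 1: A strategy for the customer.** Choose $p$, $\beta$ and $\pi$ such that

$$V:=\sup_{\lambda\in\Lambda(\beta)}\mathbb E_\pi G(\lambda\circ m)<(\theta_M(\rho)+\epsilon/2)\,\bar T,\qquad\text{where }\bar T:=\mathbb E_\pi T(m).$$

We can keep this strict inequality while making three changes.

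- Make the prices and probabilities rational. This is possible because $G$ and $T$ are linear in the prices, with nonnegative coefficients that sum to at most one.
- Replace $\beta$ by a positive rational matrix $\beta'\ge t\beta$ with row sums equal to one, for $t<1$ close to one. By Lemma 1(a), $V$ grows by a factor of at most $1/t$.
- Round all profiles up to multiples of $1/D$, for a large integer $D$. Then $\bar T$ does not decrease. By Lemma 1(a), $V$ grows by a factor that tends to one as $D\to\infty$.

We take $D$ large enough that

$$V<(\theta_M(\rho)+\epsilon)\frac D{D+1}\bar T.\tag{8}$$

**Step 2: Products and constraints.** Take an instance from Lemma 3. Choose positive integers $k_l$ proportional to $\beta_{1l}$. There is a product $(u,a,l,g)$ of price $p_l$ for every $u\in\mathcal U$, $a\in\Sigma$, $l\in[L]$ and $g\in[k_l]$. Its coefficient in constraint $i$ is $\beta_{il}/(k_l|\mathcal U|)$.

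The first constraint is a cardinality constraint. Scaling the $k_l$ makes the capacity as large as desired.

An assortment $S$ is described by the lists $S(u,l,g)=\{a:(u,a,l,g)\in S\}$. Let $\mu_l$ be the average length of the lists at level $l$. Then $S$ is feasible if and only if $\beta\mu\le\mathbf 1$.

**Step 3: Customers.** A random customer is generated as follows.

1. Draw $m\sim\pi$ and a uniform vertex $w\in\mathcal W$.
2. Create $Dm_l$ *slots* at each level $l$, and write $l_s$ for the level of slot $s$. Each slot independently draws a uniform edge $e_s=(u_s,w)$ at $w$ and a uniform $g_s\in[k_{l_s}]$.
3. Call the $D$ highest-priced slots *leading*, or all slots if there are fewer than $D$. Give the leading slots distinct colors in $\{1,\dots,D\}$, and give all other slots color $0$.
4. Draw a uniformly random function $Z:\Sigma'\to\{0,\dots,D\}$.

The customer accepts the products $(u_s,a,l_s,g_s)$ for which $Z(f_{e_s}(a))$ is the color of slot $s$. She buys the cheapest acceptable product offered. The number of slots is bounded by a constant $b$, so there are polynomially many customer types.

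**Step 4: Yes instances.** Take a labeling that satisfies all edges, and let every list $S(u,l,g)$ consist of the label of $u$. This assortment is feasible.

The labels of all slots project to the label of $w$. If $Z$ maps that label to the color of a leading slot, the customer pays the price of that slot. The prices of the leading slots sum to $D\,T(m)$. Hence the revenue is at least $\bar T\,D/(D+1)$.

**Step 5: In no instances, the slots are nearly independent.** Let $S$ be feasible and let $\ell$ be a large constant. Obtain $S'$ by emptying every list longer than $\ell$. We have $\mu_l\le1/\beta_{\min}$, where $\beta_{\min}$ is the smallest entry of $\beta$. By Markov's inequality, some slot meets a long list with probability at most $b/(\beta_{\min}\ell)$. Otherwise the customer pays the same under $S$ and $S'$.

Let $C_s=f_{e_s}(S'(u_s,l_s,g_s))$. Given $m$, any two distinct slots satisfy

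$$\mathbb P(C_s\cap C_{s'}\ne\emptyset)\le\ell^2\eta.\tag{9}$$

To see this, label each $u$ by a uniform element of $S'(u,l_s,g)$ for a uniform $g$. Independently, label each $w$ by drawing a uniform edge $(u',w)$ and a uniform $g'$, and projecting a uniform element of $S'(u',l_{s'},g')$. Use arbitrary labels when a list is empty. This random labeling satisfies an expected fraction at least $\mathbb P(C_s\cap C_{s'}\neq\emptyset)/\ell^2$ of the edges, which proves (9).

Say that slot $s$ is *hit* if $Z$ maps some element of $C_s$ to its color. Under $S'$, the customer pays the lowest price of a slot that is hit. If the sets $C_s$ are pairwise disjoint, the slots are missed independently, with probabilities $(1+1/D)^{-|C_s|}$.

Consider an ideal experiment in which, given the sets $C_s$, the slots are always missed independently with these probabilities. By (9), its revenue differs from that of $S'$ by at most $\rho b^2\ell^2\eta$.

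**Step 6: The ideal experiment is a strategy for the seller.** For a slot $s$ at level $l$, define $\lambda_l(w)\ge0$ by

$$e^{-\lambda_l(w)/D}=\mathbb E\big[(1+1/D)^{-|C_s|}\,\big|\,w\big].$$

This number does not depend on $m$. Given $w$ and $m$, the slots are independent, so level $l$ is missed with probability $e^{-\lambda_l(w)m_l}$. The ideal revenue given $w$ is therefore exactly $\mathbb E_\pi G(\lambda(w)\circ m)$.

Let $\psi_l(u)\in[0,\ell]$ be the average of $|S'(u,l,g)|$ over $g$. Its mean is at most $\mu_l$. Jensen's inequality gives $\lambda_l(w)\le\mathbb E[\psi_l(u)\mid w]$.

Fix $\epsilon'>0$. By Lemma 3 and Chebyshev's inequality, all but a fraction $L\ell^2\eta/\epsilon'^2$ of the vertices $w$ satisfy $\lambda(w)\le\mu+\epsilon'\mathbf 1$. For these vertices, $\lambda(w)/(1+\epsilon')\in\Lambda(\beta)$. By Lemma 1(a), their ideal revenue is at most $(1+\epsilon')V$. Altogether, the revenue of $S$ is at most

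$$(1+\epsilon')V+\rho\Big(\frac b{\beta_{\min}\ell}+b^2\ell^2\eta+\frac{L\ell^2\eta}{\epsilon'^2}\Big).$$

Choosing $\epsilon'$, then $\ell$, then $\eta$ makes this bound arbitrarily close to $V$.

**Step 7: Passing to MMNL.** Each type accepts at most $b|\Sigma|$ products. Give an acceptable product at level $l$ the attraction $\Gamma^{L+1-l}$, and give all other products attraction zero. When an acceptable product is offered, the type buys a cheapest one with probability at least $1-(b|\Sigma|+1)/\Gamma$. Thus a large constant $\Gamma$ changes all revenues by an arbitrarily small amount.

By (8) and Steps 4–6, a $(\theta_M(\rho)+\epsilon)$-approximation distinguishes yes instances from no instances. ∎

## D Proof of Corollary 1

The upper bounds follow from Theorem 3. For (b), choose $M$ with $\theta_M(\rho)$ close to $\theta_\infty(\rho)$.

Theorem 2 gives the lower bounds when the capacity is at least $C=12\delta^{-2}\ln(M/\delta)$. In the bit model, Algorithm 1 may be replaced by the ellipsoid method, because $\hat F$ is concave and can be evaluated to any precision in polynomial time. It remains to remove the capacity condition for fixed $M$.

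Let $S^*$ be optimal and let $k=\lceil MC/\delta\rceil$. If $|S^*|\le k$, enumeration finds it. Otherwise, guess the set $Y$ of the $k$ products of $S^*$ with the largest contributions $r_j\phi_j(S^*)$. Let $b_i=1-\sum_{j\in Y}A_{ij}$, and delete every $j\notin Y$ with $A_{ij}>b_i/C$ for some $i$.

At most $MC$ products of $S^*$ are deleted, and each contributes at most $\mathrm{OPT}/k$. By regularity, the remainder of $S^*$ earns at least $(1-\delta)\mathrm{OPT}$.

Now set the columns of $Y$ to zero and divide row $i$ by $b_i$ whenever $b_i>0$. Rows with $b_i=0$ are already zero. The new instance has capacity at least $C$, and the remainder of $S^*$ is feasible in it. All its feasible assortments are feasible in the original instance. Applying Theorem 2 completes the proof. ∎

## E Proof of Theorem 4

Every budget matrix satisfies $\Lambda(\beta)\supseteq[0,1]^L$, with equality for the identity matrix. So $\theta_\infty$ is the value of the game in which the seller chooses $\lambda\in[0,1]^L$.

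### E.1 Part (a)

**Lower bound.** Take $\lambda=\mathbf 1$. Suppose $|m|=1$, and let $z(t)$ be the mass of $m$ at prices above $t$. The customer pays more than $t$ with probability $e^{z(t)-1}-e^{-1}$. Hence

$$G(m)=c+\int_1^\rho(e^{z(t)-1}-e^{-1})\,dt,\qquad T(m)=1+\int_1^\rho z(t)\,dt.$$

Jensen's inequality gives $G(m)\ge a(\rho)T(m)$.

If $|m|>1$, then $T(m)=T(m^\circ)\le\rho$. Conditioning on whether the mass $m-m^\circ$ is hit shows that $G(m)\ge\min\{1,G(m^\circ)\}$. By Lemma 1(c),

$$\theta_\infty(\rho)\ge\min\{a(\rho),1/\rho\}.$$

Taking $z=1/2$ gives $\rho\,a(\rho)\le\frac{2\rho}{\rho+1}\big(c+0.2387(\rho-1)\big)$. This bound increases in $\rho$ and is below one at $\rho=1.68$. So the minimum above is $a(\rho)$ for $\rho\le1.68$. At $\rho=2$, the inequality $e^z\ge1+z$ gives $a(2)\ge1/2$.

**Upper bound for $\rho\le1.68$.** The ratio defining $a(\rho)$ equals $c$ at both endpoints and is smaller inside. Its minimizer $z$ therefore satisfies $e^{z-1}=a(\rho)\le c$, which implies $\rho(1-e^{-z})\le0.42\rho\le1$.

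Use the ladder $(1,\rho)$ and the single profile $(1-z,z)$. By the last inequality, $G(\lambda\circ m)$ is nondecreasing in both coordinates on $[0,1]^2$. Its maximum is attained at $\lambda=\mathbf 1$, where the ratio is $a(\rho)$.

**Upper bound at $\rho=2$.** Use the ladder $(1,2)$. Give the profile $(1,0)$ weight $2-1/c$ and the profile $(\Gamma,1)$ weight $1$, and let $\Gamma\to\infty$. The weighted sum of $T$ is $4-1/c$.

If $\lambda_1\ge\Gamma^{-1/2}$, the weighted sum of $G$ is at most $(2-1/c)c+1+o(1)=2c+o(1)$. Otherwise, the first profile contributes $o(1)$ and the second at most $\max\{1,2c\}=2c$. Hence $\theta_\infty(2)\le2c/(4-1/c)<0.523$. ∎

### E.2 Part (b)

**Lower bound.** For $t\in[1,\rho]$, let $G_t=G(\lambda\circ m)$ with $\lambda_l=\mathbf 1\{p_l\ge t\}$. By Lemma 1(c), it suffices to show that, when $|m|\ge1$,

$$(1-\ln c)\,G_1+\int_1^\rho G_t\,\frac{dt}t\ge\kappa\,T(m).\tag{10}$$

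For $z\in(0,1]$, let $s(z)$ be the price at depth $z$ in $m$, counting mass from the top. This is a nonincreasing, left-continuous step function with $\int_0^1s=T(m)$. Let $g(z)$ be the value of $G$ on the top $z$ units of mass. Then

$$g'=s-g,\qquad g(z)=\int_0^zs(y)e^{y-z}\,dy,\qquad g(1)\ge c.$$

Define

$$W(z)=\int_0^{s(z)}\min\{t,g(z)\}\,\frac{dt}t+\int_{s(z)}^\rho G_t\,\frac{dt}t.$$

For $1\le t\le s(1)$ we have $G_t\ge\min\{t,g(1)\}$. Since $g(1)\ge c$, we also have

$$\int_0^1\min\{t,g(1)\}\,\frac{dt}t\le(1-\ln c)\min\{1,g(1)\}.$$

So the left side of (10) is at least $W(1)$.

We have $W(0+)=0$. When $s$ jumps down, $G_t=g(z)$ for $t$ between the two prices, so $W$ does not decrease. Between jumps,

$$W'=f(s,g):=(s-g)\max\{0,\ln(s/g)\}.$$

The function $f$ is the perspective of the convex function $y\mapsto(y-1)\max\{0,\ln y\}$. It is thus convex and homogeneous, and lies above its tangent plane at $(1,\chi)$, where $\chi=1-e^{-z}$:

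$$f(s,g)\ge(1-\chi-\ln\chi)\,s+(\ln\chi+1-1/\chi)\,g.$$

Substitute the formula for $g$ and exchange the integrals. Here $d\chi=e^{-z}dz$, and $(\chi-1)\ln\chi$ is an antiderivative of $\ln\chi+1-1/\chi$. We obtain

$$W(1)\ge\int_0^1w(y)s(y)\,dy,\qquad w(y)=e^{-y}-e^{y-1}\ln c.$$

The function $w$ is convex, its integral is $\kappa$, and $w(1)<0.83<\kappa$. So $w-\kappa$ changes sign once, from positive to negative. Since $s$ is nonincreasing, $\int_0^1(w-\kappa)s\ge0$. This proves (10).

**Upper bound.** Use a geometric ladder from $1$ to $\rho$, and let its ratio tend to one. Draw a ladder price $s$ with $\mathbb P(s\ge p_l)=1/p_l$. The profile has mass one at $s$ and at every ladder price at most $cs$. Then $\mathbb E\,T=\mathbb E\,s\to1+\ln\rho$.

Fix $\lambda\in[0,1]^L$. All masses are zero or one, so all profiles can share the same hits, with level $l$ hit with probability $1-e^{-\lambda_l}\le c$. Let $t$ be the lowest price below $\rho$ that is hit, or $t=\rho$ if there is none. Condition on $t$.

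- Customers with $s<t$ pay nothing.
- Customers with $s=t<\rho$ contribute $o(1)$ in total.
- Every other customer pays $t$ if $t\le cs$, and otherwise pays at most $cs$ in expectation.

The variable $s$ is stochastically dominated by one with density $y^{-2}$ on $[1,\infty)$. Hence the revenue is at most

$$\int_t^\infty\min\{t,cy\}\,y^{-2}\,dy+o(1)=\kappa+o(1).\qquad∎$$

### E.3 Part (c)

**Upper bound.** Use a fine geometric ladder from $1$ to $c\rho$, together with the price $\rho$. Draw $s$ from the geometric part with $\mathbb P(s\ge p_l)=1/p_l$. The profile has mass one at all ladder prices up to $s$. If $s=c\rho$, it also has mass one at $\rho$. The only constraint is $\lambda_L\le1$.

Share the hits as before. If the lowest hit price is $t\le c\rho$, the revenue is $t\,\mathbb P(s\ge t)=1$. If no such price is hit, the expected revenue is at most $c\rho\,\mathbb P(s=c\rho)=1$. On the other hand,

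$$\mathbb E\,T\to\ln(c\rho)+1/c>1.123+\ln\rho.$$

**Lower bound.** Fix $p$, $\beta$ and $\pi$, and let $V=\sup_{\lambda\in\Lambda(\beta)}\mathbb E_\pi G(\lambda\circ m)$. For $\Gamma>1$, let $I_t=\{l:t\le p_l\le\Gamma t\}$ and $m(I_t)=\sum_{l\in I_t}m_l$.

Call $t$ *heavy* if $\sum_i\sum_{l\in I_t}\beta_{il}>1/\Gamma$. The integral of this sum against $dt/t$ is at most $M\ln\Gamma$. So the heavy values have $dt/t$-measure at most $M\Gamma\ln\Gamma$.

Let $y_t=1$ if $t$ is heavy and $y_t=\Gamma$ otherwise. The vector equal to $y_t$ on $I_t$ and zero elsewhere lies in $\Lambda(\beta)$. Therefore

$$V\ge t\,(1-e^{-y_t})\,\mathbb E\min\{1,m(I_t)\}.$$

The choice $\lambda=\mathbf 1$ gives $V\ge c\,\mathbb E\min\{1,|m|\}$. Finally,

$$\Big(1-\frac1\Gamma\Big)T(m)=\int_0^\rho m^\circ(I_t)\,dt\le\min\{1,|m|\}+\int_1^\rho\min\{1,m(I_t)\}\,dt.$$

Taking expectations and combining these bounds,

$$\Big(1-\frac1\Gamma\Big)\mathbb E\,T\le V\Big(\frac{\ln\rho}{1-e^{-\Gamma}}+\frac{1+M\Gamma\ln\Gamma}c\Big).$$

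With $\Gamma=\sqrt{\ln\rho}$, this gives $\theta_M(\rho)\ge(1-o(1))/\ln\rho$. ∎
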